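# ON THE OPTIMALITY OF (s, S) INVENTORY POLICIES: EXACT CONDITIONS FOR CLASSES OF NONCONVEX, NONSTATIONARY MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Veinott [12] proved that an $(s,S)$ policy is optimal in a finite horizon inventory model if the one period expected costs are quasiconvex and their minimizers (nearly) rise over time. Scarf [8] assumes convexity instead. We retain Veinott's model, his regularity assumptions, and his requirement that discounted setup costs do not increase. For one period costs that tend to infinity in both directions we prove three characterizations. First, for given demand distributions, $(s,S)$ policies are optimal for all such setup costs and all random horizons if and only if the cost functions of the problem *without* setup costs are quasiconvex for all random horizons. Second, they are optimal for all such setup costs, all demand distributions and all positive rescalings of the one period costs if and only if those costs are quasiconvex and pass an explicit test on pairs of periods. Third, for backlogged, bounded, nonnegative demands we determine all end of period cost functions having the corresponding property. The sufficient conditions in the first two results contain the theorems of Scarf and Veinott, and Veinott's bounds are retained. The proofs rest on a notion of $K$-convexity relative to a family of functions.

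## 1. Model formulation

We use the single product model of [12], in the reduced form derived there. In period $i=1,\dots,n$ the manager observes the stock level $x_i$, raises it to $y_i\ge x_i$, and pays
$$K_i\delta(y_i-x_i)+G_i(y_i).$$
Here $K_i\ge0$, $\delta(0)=0$, and $\delta(z)=1$ for $z>0$. The function $G_i$ collects the expected linear purchase, holding and shortage costs. See [12, §1] for the treatment of salvage values and delivery lags.

The next level is $x_{i+1}=v_i(y_i,D_i)$, where $v_i$ is a Borel function and the demands $D_i$ are independent with values in Borel sets $\mathfrak D_i$. *Backlogging* is the case $v_i(y,t)=y-t$. The discount factor of period $i$ is $\alpha_i\ge0$, and $K_{n+1}=0$.

A real function $\varphi$ is *quasiconvex* if $\varphi(y)\le\max\{\varphi(x),\varphi(z)\}$ for $x\le y\le z$. It is *coercive* if $\varphi(y)\to\infty$ as $|y|\to\infty$. If $\varphi$ is bounded below we put
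$$\hat\varphi(x)=\inf_{y\ge x}\varphi(y),$$
which is nondecreasing. With $f_{n+1}=0$, the optimality equations are
$$J_i(y)=G_i(y)+\alpha_iEf_{i+1}(v_i(y,D_i)),\tag{1}$$
$$f_i(x)=\inf_{y\ge x}\{K_i\delta(y-x)+J_i(y)\}=\min\{J_i(x),\,K_i+\hat J_i(x)\}.\tag{2}$$

An $(s,S)$ *rule*, where $-\infty\le s\le S$ and $S$ is finite, chooses $y=S$ when $x<s$ and $y=x$ otherwise. Thus $s=-\infty$ means that no order is placed. We say that *an $(s,S)$ policy is optimal* if, for each $i$, some $(s_i,S_i)$ rule attains the infimum in (2) for all $x$.

We number the assumptions as in [12].

- (i) $G_i$ and $v_i(\cdot,t)$, $t\in\mathfrak D_i$, are continuous.
- (ii) $\liminf_{y\to\infty}G_i(y)>\inf G_i+\alpha_iK_{i+1}$.
- (iii) $\liminf_{y\to-\infty}G_i(y)>\inf G_i+K_i$.
- (iv) $G_i$ is quasiconvex.
- (v) $v_i(\cdot,t)$ is nondecreasing, and $\sup_{t\in\mathfrak D_i}v_i(y,t)<\infty$ for each $y$.
- (vi) $K_i\ge\alpha_iK_{i+1}$.

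**Throughout the paper, (i) and (v) hold and each $G_i$ is bounded below.** Coercive costs satisfy (ii) and (iii) for all setup costs.

Under (ii), (iii) and (vi) we fix a minimizer $\underline S_i$ of $G_i$ and numbers $\underline s_i\le\bar s_i\le\underline S_i\le\bar S_i$ such that
$$G_i(\underline s_i)=G_i(\underline S_i)+K_i,\qquad G_i(\bar s_i)=G_i(\underline S_i)+K_i-\alpha_iK_{i+1},\qquad G_i(\bar S_i)=G_i(\underline S_i)+\alpha_iK_{i+1}.$$
Veinott's condition on the minimizers is

- (vii) $v_i(\underline S_i,t)\le\underline S_{i+1}$ for $t\in\mathfrak D_i$ and $i<n$.

We shall also let the process end early, at a time that depends on the observed demands and on chance. Let $U_1,\dots,U_n$ be uniform on $[0,1]$, independent of each other and of the demands. The sets $\Sigma_i$ of *random horizons* from period $i$ are defined backward, starting with $\Sigma_{n+1}=\emptyset$. An element $\sigma\in\Sigma_i$ is a map
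$$\sigma:\mathfrak D_i\times[0,1]\to\{\text{stop}\}\cup\Sigma_{i+1}$$
that takes finitely many values, each on a Borel set. With $f^{\rm stop}_{i+1}=0$, the optimality equations for this horizon are
$$J_i^\sigma(y)=G_i(y)+\alpha_iEf_{i+1}^{\sigma(D_i,U_i)}(v_i(y,D_i)),\qquad f_i^\sigma(x)=\inf_{y\ge x}\{K_i\delta(y-x)+J_i^\sigma(y)\}.\tag{3}$$
The horizon that always runs through period $n$ gives (1) and (2).

Write $L_i^\sigma$ for $J_i^\sigma$ when all setup costs are zero. With $\hat L^{\rm stop}_{i+1}=0$,
$$L_i^\sigma(y)=G_i(y)+\alpha_iE\hat L_{i+1}^{\sigma(D_i,U_i)}(v_i(y,D_i)).\tag{4}$$
Let $\mathcal L_i=\{L_i^\sigma:\sigma\in\Sigma_i\}$. Stopping at once shows that $G_i\in\mathcal L_i$.

The set $\mathcal L_i$ is convex. Indeed, for $0<\pi<1$ the function $\pi L_i^\sigma+(1-\pi)L_i^{\sigma'}$ belongs to the horizon that equals $\sigma(t,u/\pi)$ for $u\le\pi$ and $\sigma'(t,(u-\pi)/(1-\pi))$ for $u>\pi$.

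## 2. Optimality of (s, S) policies

We shall prove that (iv) and (vii) can be replaced by the single condition

- (viii) every member of $\mathcal L_i$ is quasiconvex, $i=1,\dots,n$.

This condition implies (iv), and it does not involve the setup costs. For coercive costs it is also necessary if the conclusion is to hold for all random horizons and all setup costs satisfying (vi). Sections 3 and 4 give ways of verifying it directly from the data.

Scarf [8] proved the optimality of $(s,S)$ policies for convex costs and backlogging, and Shreve [11] treated lost sales. Theorem 1 of Veinott [12] assumes (i)–(vii). It neither contains Scarf's theorem nor follows from it. Porteus [5] introduced quasi-$K$-convexity and treated concave ordering costs with one-sided Pólya demand densities. Later work covers stationary infinite horizon models with quasiconvex costs [2], [13], Markovian demand [10], pricing [3], and binomial depletion [1]. See [4] for a survey.

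The closest earlier work is that of Schäl [9], whose sufficient conditions cover both Scarf's and Veinott's. A common extension of those two theorems is therefore not new in itself. To our knowledge, the conditions in these papers are only sufficient. Our contribution is a sufficiency theorem strong enough to have converses (Theorems 1, 3 and 4). For example, for coercive costs, *every* hypothesis that guarantees $(s,S)$ optimality under (vi), regardless of the demand distributions and of the scale of each $G_i$, implies the condition of Theorem 3.

The converses concern classes of models, and an individual model may have an optimal $(s,S)$ policy without satisfying (viii). In particular we do not claim to contain results that exploit special densities, such as [5]. We describe [9] from memory and have not compared its hypotheses with ours clause by clause.

The first lemma is preparatory. Part (a) adapts Lemma 1 and the continuity argument of [12].

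**LEMMA 1.** (a) *The functions $J_i^\sigma$, $\hat J_i^\sigma$ and $f_i^\sigma$ are finite, continuous and bounded below. For $x\le y$,*
$$f_i^\sigma(x)\le f_i^\sigma(y)+K_i,\qquad J_i^\sigma(y)-J_i^\sigma(x)\ge G_i(y)-G_i(x)-\alpha_iK_{i+1}.\tag{5}$$
(b) *Suppose that all $G_k\ge0$, and replace $G_k$ by $(w_k+\varepsilon)G_k$, where $w_k\ge0$. As $\varepsilon\downarrow0$, the functions $J_i$ and $\hat J_i$ decrease pointwise to their values at $\varepsilon=0$.*

*Proof.* We use backward induction and drop the superscript. We have $f_i(x)\le K_i+\hat J_i(y)\le K_i+f_i(y)$. The same inequality for period $i+1$, together with (v), gives the second part of (5).

Let $y\le y_0$ and $B=\sup_tv_i(y_0,t)$. Each of the finitely many functions $f_{i+1}$ in (3) satisfies
$$\inf f_{i+1}\le f_{i+1}(v_i(y,t))\le f_{i+1}(B)+K_{i+1}.$$
So $J_i$ is finite and bounded below, and it is continuous by dominated convergence. For $x\le y$ we have $0\le\hat J_i(y)-\hat J_i(x)\le J_i(y)-\min_{[x,y]}J_i$. Hence $\hat J_i$ and $f_i$ are continuous.

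Part (b) follows by induction, because decreasing limits commute with infima and with these finite expectations. ∎

A *test* at points $x\le y\le z$, with weights $a,b\ge0$, is the linear functional
$$T\varphi=a[\varphi(y)-\varphi(x)]-b[\varphi(z)-\varphi(y)].$$
Let $\mathcal F$ be a nonempty family of real functions. We call $\varphi$ *$K$-convex relative to $\mathcal F$*, and write $\varphi\in C(K,\mathcal F)$, if
$$T\varphi\le bK+\sup_{F\in\mathcal F}TF\qquad\text{for every test }T.\tag{6}$$
When $\mathcal F$ consists of all affine functions, this is Scarf's $K$-convexity. If $v$ is nondecreasing, then $\varphi\mapsto T(\varphi\circ v)$ is again a test with weights $a,b$.

Call $\mathcal F$ *coherent* if its members are bounded below and $F+wF'$ is quasiconvex for all $F,F'\in\mathcal F$ and $w\ge0$. For such a family put
$$\hat{\mathcal F}=\{0\}\cup\{\hat F:F\in\mathcal F\}.$$

The next two lemmas carry the proof. Inequality (9) below is a three point form of the signed-ratio condition of Quah and Strulovici [7].

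**LEMMA 2.** *Let $\mathcal F$ be coherent, $J\in C(K,\mathcal F)$, and $x\le y\le z$. Then*
$$J(y)\le\max\{J(x),\,J(z)+K\}.\tag{7}$$
*If $J(y)>J(x)$, then every test at $x,y,z$ satisfies*
$$TJ\le bK+\sup_{F\in\hat{\mathcal F}}TF.\tag{8}$$

*Proof.* For both assertions we may assume that $J(y)>J(x)$. Put $p(\varphi)=\varphi(y)-\varphi(x)$ and $q(\varphi)=\varphi(z)-\varphi(y)$. A quasiconvex $\varphi$ with $p(\varphi)>0$ is nondecreasing on $[y,\infty)$, and so has $q(\varphi)\ge0$.

By (6) with $(a,b)=(1,0)$, the set $\mathcal F_+=\{F\in\mathcal F:p(F)>0\}$ is nonempty. Let
$$\rho=\inf_{F\in\mathcal F_+}q(F)/p(F)\in[0,\infty).$$
We claim that
$$q(F)\ge\rho\,p(F)\qquad\text{for all }F\in\mathcal F.\tag{9}$$
This is clear on $\mathcal F_+$. Let $p(F)\le0$ and $F'\in\mathcal F_+$. For $w>-p(F)/p(F')$ the quasiconvex function $F+wF'$ has $p>0$, so $q(F)+wq(F')\ge0$. Letting $w$ decrease to $-p(F)/p(F')$ gives $q(F)\ge p(F)\,q(F')/p(F')$. Letting the last ratio tend to $\rho$ proves (9).

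Now (6) with $(a,b)=(\rho,1)$ gives $\rho\,p(J)-q(J)\le K$. Hence $q(J)+K\ge0$, which proves (7).

To prove (8), suppose first that $a\le\rho b$. Then $TJ\le b[\rho\,p(J)-q(J)]\le bK$, and (8) holds because $0\in\hat{\mathcal F}$.

Suppose next that $a>\rho b$. If $F\in\mathcal F\setminus\mathcal F_+$, then (9) gives $TF\le(a-\rho b)p(F)\le0$. If $F\in\mathcal F_+$, then $\hat F=F$ at $y$ and $z$, while $\hat F(x)\le F(x)$. So $TF\le T\hat F$. Thus $\sup_{\mathcal F}TF\le\sup_{\hat{\mathcal F}}TF$, and (8) follows from (6). ∎

Property (7) is the quasi-$K$-convexity of Porteus [5]. It is not preserved by expectations, which is why the induction will use the linear inequalities (6).

**LEMMA 3.** *Let $\mathcal F$ be coherent and let $J\in C(K,\mathcal F)$ be bounded below. Then $f(x)=\inf_{u\ge x}\{K\delta(u-x)+J(u)\}$ belongs to $C(K,\hat{\mathcal F})$.*

*Proof.* Fix a test $T$ at $x\le y\le z$. We always have $f(y)\le f(z)+K$. So if $f(y)\le f(x)$, then $Tf\le bK$, which suffices.

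Otherwise let $0<\varepsilon<f(y)-f(x)$. Choose $x'\ge x$ and $z'\ge z$ with
$$K\delta(x'-x)+J(x')<f(x)+\varepsilon,\qquad J(z')<f(z)+\varepsilon.$$
Then $x'<y$, since $x'\ge y>x$ would give $f(y)\le K+J(x')<f(x)+\varepsilon$. Also $J(y)\ge f(y)>J(x')$. Let $T'$ be the test at $x',y,z'$ with the same weights. By (8),
$$Tf\le T'J+(a+b)\varepsilon\le bK+\sup_{F\in\hat{\mathcal F}}T'F+(a+b)\varepsilon.$$
Each $F\in\hat{\mathcal F}$ is nondecreasing, so $T'F\le TF$. Let $\varepsilon\downarrow0$. ∎

The converses use the following observation.

**LEMMA 4.** *Let $F$ be continuous and bounded below. Suppose that $x<y<z$ and $F(y)>\max\{F(x),F(z)\}$. Then there are $u\in[x,y)$ and $K>0$ such that*
$$F(u)<K+\hat F(u),\qquad F(y)>K+\hat F(y).\tag{10}$$

*Proof.* Let $u$ minimize $F$ on $[x,y]$, and put $m=\hat F(y)$. Then $F(u)<F(y)$, $m<F(y)$, and $\hat F(u)=\min\{F(u),m\}$. Take any $K$ with $\max\{0,F(u)-m\}<K<F(y)-m$. ∎

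If (10) holds with $F=J_i^\sigma$ and $K=K_i$, an optimal rule must order at $y$ and must not order at the lower level $u$. No $(s,S)$ rule does this.

**THEOREM 1.** (a) *If (ii), (iii), (vi) and (viii) hold, then an $(s,S)$ policy is optimal. More generally, for every $i$ and $\sigma\in\Sigma_i$, some $(s,S)$ rule attains the infimum in (3) for all $x$. The number $s$ is finite if $G_i(y)\to\infty$ as $y\to-\infty$.*

(b) *Let the $G_i$ be coercive, and fix the demand distributions and discount factors. Then (viii) is necessary and sufficient for an $(s,S)$ rule to be optimal in (3) for every $i$, every $\sigma\in\Sigma_i$, and all setup costs satisfying (vi).*

*Proof.* Assume the hypotheses of (a). Each $\mathcal L_i$ is coherent, by its convexity, Lemma 1 and (viii).

*Step 1.* We show by backward induction that
$$J_i^\sigma\in C(K_i,\mathcal L_i)\qquad\text{for all }\sigma\in\Sigma_i.\tag{11}$$
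If $i=n$ or $\alpha_i=0$, then $J_i^\sigma=G_i\in\mathcal L_i$ and (11) is clear. Otherwise assume (11) for $i+1$. By Lemma 3, every $f_{i+1}^{\sigma'}$ belongs to $C(K_{i+1},\hat{\mathcal L}_{i+1})$. So does $f^{\rm stop}_{i+1}=0$.

Fix a test $T$. For each of these functions $f$ and each $t\in\mathfrak D_i$,
$$T[f\circ v_i(\cdot,t)]\le bK_{i+1}+m(t),\qquad\text{where}\quad m(t)=\sup_{F\in\hat{\mathcal L}_{i+1}}T[F\circ v_i(\cdot,t)].$$
The continuous functions on the line form a separable metric space under locally uniform convergence. Hence $\hat{\mathcal L}_{i+1}$ contains a dense sequence $F_0=0,F_1,F_2,\dots$. The Borel functions
$$m_k(t)=\max_{l\le k}T[F_l\circ v_i(\cdot,t)]$$
are nonnegative and increase to $m$.

Attach to each $F_l$ an element of $\{\text{stop}\}\cup\Sigma_{i+1}$ that generates it. Let $\sigma_k(t,u)$ be the element attached to the first index attaining $m_k(t)$. Then $\sigma_k\in\Sigma_i$, and (4) gives $TL_i^{\sigma_k}=TG_i+\alpha_iEm_k(D_i)$. By monotone convergence and (vi),
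$$TJ_i^\sigma\le TG_i+\alpha_ibK_{i+1}+\alpha_iEm(D_i)\le bK_i+\sup_kTL_i^{\sigma_k}.$$
This proves (11).

*Step 2.* Write $J=J_i^\sigma$. By (11) and Lemma 2, $J$ satisfies (7) with $K=K_i$. Consider the open set
$$O=\{x:J(x)>K_i+\hat J(x)\}.$$
Outside $O$ it is optimal not to order.

Let $y\in O$ and $x<y$. Choose $z>y$ with $J(y)>K_i+J(z)$. By (7), $J(x)\ge J(y)>K_i+J(z)$, so $x\in O$. Further, (5) and (iv) give
$$J(z)+K_i\ge J(\bar s_i)\quad(z\ge\bar s_i),\qquad J(z)\ge J(\underline S_i)\quad(z\ge\bar S_i).\tag{12}$$
Thus $\bar s_i\notin O$, and $O=(-\infty,s)$ with $-\infty\le s\le\bar s_i$. If $G_i(y)\to\infty$ as $y\to-\infty$, the same holds for $J$, and $O$ is nonempty.

*Step 3.* If $s=-\infty$ we are done. Otherwise let $S$ minimize $J$ on $[s,\bar S_i]$. By (12), $S$ minimizes $J$ on $[s,\infty)$.

Let $x<s$. Again by (12), $J$ has a minimizer on $[x,\infty)$. Such a minimizer is not in $O$, so it lies in $[s,\infty)$. Hence $\hat J(x)=J(S)$, and it is optimal to order up to $S$. This proves (a), and the sufficiency in (b).

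*Step 4.* Suppose that some $L_i^\sigma$ is not quasiconvex, and take $K$ from Lemma 4. Put $K_i=K$, $K_j=0$ for $j>i$, and $K_j=\alpha_jK_{j+1}$ for $j<i$. Then (vi) holds and $J_i^\sigma=L_i^\sigma$. By (10), no $(s,S)$ rule is optimal. ∎

The bounds of [12] remain valid under (viii), by essentially Veinott's argument.

**THEOREM 2.** *Assume (ii), (iii), (vi) and (viii). Suppose that numbers $\xi_j\le\underline S_j$ and $\zeta_j\le\min\{\xi_j,\underline s_j\}$ satisfy*
$$v_j(\xi_j,t)\le\xi_{j+1}\quad(j<n,\ t\in\mathfrak D_j),\qquad G_j(\zeta_j)\ge G_j(\xi_j)+K_j\quad(j\le n).$$
*Then there is an optimal $(s,S)$ policy with*
$$\zeta_i\le s_i\le\bar s_i,\qquad\xi_i\le S_i\le\bar S_i,\qquad G_i(s_i)\ge G_i(S_i)+K_i-\alpha_iK_{i+1}.$$
*Under (vii) one may take $\xi_j=\underline S_j$ and $\zeta_j=\underline s_j$.*

*Proof.* We first show that $J_j-G_j$ is nonincreasing on $(-\infty,\xi_j]$. This is trivial for $j=n$. If it holds for $j$, then on that half line $J_j$ is nonincreasing and $\hat J_j$ is constant. So $f_j$ is nonincreasing there, and (1) gives the assertion for $j-1$.

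Together with (12), this shows that $J_i$ has a global minimizer $S_i\in[\xi_i,\bar S_i]$. It also shows that, for $x\le\zeta_i$,
$$J_i(x)\ge J_i(\zeta_i)\ge J_i(\xi_i)+K_i\ge J_i(S_i)+K_i.$$
Let $s$ be as in Step 2 and put $s_i=\max\{s,\zeta_i\}$. Then $s_i\le\bar s_i$, and $s_i\le S_i$ because $S_i\notin O$.

For $x<s_i$ we have $J_i(x)\ge K_i+J_i(S_i)$, and for $x\ge s_i$ we have $x\notin O$. So the $(s_i,S_i)$ rule is optimal. By continuity $J_i(s_i)\ge K_i+J_i(S_i)$, and (5) gives the last bound. ∎

The next example shows that (viii) cannot be confined to deterministic horizons.

*Example 1.* Take $n=3$, backlogging, $\alpha_i=1$ and $D_2=0$. Let $D_1$ equal $0$ or $10$ with probabilities $\frac13$ and $\frac23$. With $r(y)=\min\{1,y^+\}$ and $\kappa(y)=(y-30)^+$, put
$$\begin{aligned}G_1(y)&=(-y)^+-\tfrac23r(y-11)+\kappa(y),\\ G_2(y)&=(1-y)^++r(y-1)+\kappa(y),\\ G_3(y)&=(2-y)^++2r(y-8)+\kappa(y).\end{aligned}$$
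These functions are quasiconvex, and so is $G_2+\hat G_3$. If the process ends after period 2, or after period 3, then $L_1(y)$ is $(-y)^+$ plus a nondecreasing function that vanishes for $y\le1$. So all the functions (4) with deterministic horizons are quasiconvex.

Now let $K_1=K_2=K_3=1$. Then
$$f_3(y)=1-r(y-1)+2r(y-8)+\kappa(y),\qquad f_2(y)=2-r(y)+2r(y-8)+2\kappa(y).$$
Hence $J_1(8)=\frac53$, $J_1(9)=\frac73$, and $\hat J_1(8)=\hat J_1(9)=J_1(12)=1$. One must order at level 9 and must not order at level 8.

## 3. Pairs of periods and special cases

We now give a condition which, like those of Scarf and Veinott, can be read off from the $G_i$ and $v_i$. For $i<j$ and $t=(t_i,\dots,t_{j-1})\in\mathfrak D_i\times\dots\times\mathfrak D_{j-1}$, let
$$V_{ij}(\cdot,t)=v_{j-1}(\cdot,t_{j-1})\circ\dots\circ v_i(\cdot,t_i).$$
Thus $V_{ij}(y,t)$ is the level reached in period $j$ from $y_i=y$ if no further order is placed. The condition is

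- (ix) $G_i(y)+w\,\hat G_j(V_{ij}(y,t))$ is quasiconvex in $y$, for all $i<j$, all such $t$, and all $w\ge0$.

**THEOREM 3.** *Conditions (iv) and (ix) imply (viii), for all discount factors and all demand distributions on the sets $\mathfrak D_i$. If the $G_i$ are coercive, the following are equivalent.*

(A) *Conditions (iv) and (ix) hold.*

(B) *An $(s,S)$ policy is optimal for the one period costs $w_iG_i$, for all $w_i>0$, all demand distributions on the sets $\mathfrak D_i$, and all $\alpha_i$ and $K_i$ satisfying (vi).*

(C) *An $(s,S)$ policy is optimal for the one period costs $w_iG_i$, for all $w_i>0$ and all deterministic demands in the sets $\mathfrak D_i$, when $\alpha_i=K_i=1$ for $i\le n$.*

*Proof.* Assume (iv) and (ix). Let $\mathcal P_i$ consist of the nonnegative multiples of $G_i$ and of the functions $\hat G_j\circ V_{ij}(\cdot,t)$, $j>i$. The latter functions are nondecreasing, so $\mathcal P_i$ is coherent by (iv) and (ix).

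For any test, $\sup_{\mathcal P_i}TF$ is $0$ or $\infty$. Hence $\mathcal C_i=C(0,\mathcal P_i)$ consists of those $\varphi$ with $T\varphi\le0$ for every test that is nonpositive on $\mathcal P_i$. It contains $\mathcal P_i$ and is closed under nonnegative combinations and finite expectations. Its members are quasiconvex by (7).

We show that $\mathcal L_i\subset\mathcal C_i$. This is clear for $i=n$. Suppose it holds for $i+1$, and let $L\in\mathcal L_{i+1}$. Lemma 3 with $K=0$ gives $\hat L\in C(0,\hat{\mathcal P}_{i+1})$. For every $F\in\hat{\mathcal P}_{i+1}$ and $t\in\mathfrak D_i$ we have $F\circ v_i(\cdot,t)\in\mathcal P_i$. Therefore $\hat L\circ v_i(\cdot,t)\in\mathcal C_i$, and (4) completes the induction. This proves (viii).

Conditions (iv) and (ix) are unaffected by positive multipliers. So (A) implies (B) by Theorem 1. Clearly (B) implies (C).

Suppose now that (A) fails. Adding constants, we may assume that $\min G_k=0$ for all $k$. Take $\alpha_k=1$. It suffices to find deterministic demands, multipliers $w_k\ge0$, and a common setup cost $K>0$ for which some $J_i$ satisfies (10). Indeed, by Lemma 1(b) the strict inequalities (10) persist for the multipliers $w_k+\varepsilon$ with small $\varepsilon>0$. Division of all costs by $K$ then contradicts (C).

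If some $G_i$ is not quasiconvex, take $w_i=1$ and all other multipliers zero. Then $J_i=G_i$ for every $K$, and Lemma 4 applies.

Otherwise (iv) holds and (ix) fails for some $i,j,t,w$. Write $V=V_{ij}(\cdot,t)$, $H=w\,\hat G_j\circ V$, and $F=G_i+H$. Choose $x<y<z$ with $F(y)>\max\{F(x),F(z)\}$. Since $H$ is nondecreasing, $G_i(y)>G_i(z)$. So $G_i$ is nonincreasing on $(-\infty,y]$, and therefore $H(y)>H(x)\ge0$. This forces $V(y)>\underline S_j$.

If $V(x)<\underline S_j$, move $x$ to a point of $(x,y)$ where $V=\underline S_j$. This leaves $H(x)=0$ and does not increase $G_i(x)$. We may thus assume that $V(x)\ge\underline S_j$.

Use the demands $t$ in periods $i,\dots,j-1$. Take $w_i=1$, $w_j=w$, and all other multipliers zero. Starting from $y_i=u\ge x$, every plan has $y_j\ge V(u)\ge\underline S_j$, and $G_j$ is nondecreasing in that range. So it is optimal to place no further order. Hence $J_i=F$ on $[x,\infty)$ for every $K$. Lemma 4 now gives (10), which involves only values on $[x,\infty)$. ∎

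**COROLLARY 1.** *Conditions (iv) and (ix) hold in each of the following cases.*

(a) *Conditions (iv) and (vii) hold.*

(b) *All $G_i$ and all $v_i(\cdot,t)$ are convex.*

*Proof.* In case (a), $y\le\underline S_i$ implies $V_{ij}(y,t)\le\underline S_j$. So the second term in (ix) is constant on $(-\infty,\underline S_i]$, where the first is nonincreasing. On $[\underline S_i,\infty)$ both terms are nondecreasing.

In case (b), $\hat G_j$ and $V_{ij}(\cdot,t)$ are convex and nondecreasing, so the function in (ix) is convex. ∎

Case (a) and Theorem 2 recover Theorem 1 of [12] with its bounds. Case (b) covers convex costs with backlogging and with lost sales. When the costs are smooth, (ix) becomes a comparison of curvature indices of the kind used by Pratt [6].

**COROLLARY 2.** *Assume backlogging and $\mathfrak D_i=[\eta_i,\infty)$, and put $\eta_{ij}=\eta_i+\dots+\eta_{j-1}$. Let each $G_i$ be twice continuously differentiable away from $\underline S_i$, with $G_i'<0$ to its left and $G_i'>0$ to its right. Then (ix) holds if and only if*
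$$\frac{G_i''(y)}{G_i'(y)}\le\frac{G_j''(z)}{G_j'(z)}\qquad\text{whenever } i<j,\quad y<\underline S_i,\quad\underline S_j<z\le y-\eta_{ij}.\tag{13}$$

*Proof.* Fix $d\ge\eta_{ij}$. Put $F(y)=G_i(y)+w\hat G_j(y-d)$ and $I=(\underline S_j+d,\underline S_i)$. If $I$ is empty, then $F$ is quasiconvex as in Corollary 1(a).

Otherwise $F$ is nonincreasing to the left of $I$ and nondecreasing to its right. On $I$,
$$F'=|G_i'|\,(wR-1),\qquad R(y)=G_j'(y-d)/|G_i'(y)|>0.$$
So $F$ is quasiconvex exactly when no positive value of $wR-1$ is followed by a negative one. This holds for all $w\ge0$ exactly when $R$ is nondecreasing. The inequality $(\log R)'\ge0$ is (13) with $z=y-d$. ∎

In this setting, Veinott's condition (vii) says that the range in (13) is empty. Scarf's condition makes the left side nonpositive and the right side nonnegative.

*Example 2.* In Corollary 2 let $G_i(y)=\log(1+(y-m_i)^2)$. These costs are not convex, and (vii) requires $m_i-m_j\le\eta_{ij}$ for $i<j$. Put $p=m_i-y$ and $q=z-m_j$. The range in (13) is then $p,q>0$, $p+q\le m_i-m_j-\eta_{ij}$. The right side minus the left side is
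$$\frac{1-p^2}{p(1+p^2)}+\frac{1-q^2}{q(1+q^2)}=\frac{(p+q)\,[1+(p-q)^2-p^2q^2]}{pq(1+p^2)(1+q^2)}.$$
This is nonnegative if $p+q\le2$ and negative if $p=q>1$. Hence statement (B) holds if and only if
$$m_i-m_j\le\eta_{ij}+2\qquad\text{for all }i<j.$$

## 4. Applications and extensions

*Occasional violations of (vii).* Condition (vii) must hold for every possible demand. Theorem 1 allows it to fail with positive probability, without any assumption on curvature.

**COROLLARY 3.** *Assume backlogging and (ii)–(iv). Suppose that constants $\gamma_i,\ell_i\ge0$ satisfy*
$$G_i(x)-G_i(y)\ge\gamma_i(y-x)\quad(x\le y\le\underline S_i),\qquad G_i(y)-G_i(x)\le\ell_i(y-x)\quad(\underline S_i\le x\le y).$$
*Suppose also that, for each $i$,*
$$\sum_{j=i+1}^n\alpha_i\cdots\alpha_{j-1}\,\ell_j\,P(D_i+\dots+D_{j-1}<\underline S_i-\underline S_j)\le\gamma_i.\tag{14}$$
*Then (viii) holds, so an $(s,S)$ policy is optimal under (vi).*

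*Proof.* We first note that if $Q$ is nondecreasing and $L-Q$ is nonincreasing, then $\hat L-Q$ is nonincreasing. Indeed, for $x\le y$ we have
$$\hat L(y)\le L(u)+Q(y)-Q(x)$$
both when $x\le u\le y$ and when $u>y$. Take the infimum over $u\ge x$.

Define nondecreasing functions by $Q_{n+1}=0$ and $Q_i(y)=\hat G_i(y)+\alpha_iEQ_{i+1}(y-D_i)$. By (iv), $G_i-\hat G_i$ is nonincreasing. Induction in (4) then shows that every $L_i^\sigma-Q_i$, and hence every $\hat L_i^\sigma-Q_i$, is nonincreasing.

Write $D_{ij}=D_i+\dots+D_{j-1}$. For $x\le y\le\underline S_i$ it follows that
$$L_i^\sigma(y)-L_i^\sigma(x)\le-\gamma_i(y-x)+\sum_{j>i}\alpha_i\cdots\alpha_{j-1}E[\hat G_j(y-D_{ij})-\hat G_j(x-D_{ij})].$$
The bracket is at most $\ell_j(y-x)$, and it vanishes unless $D_{ij}<\underline S_i-\underline S_j$. By (14), $L_i^\sigma$ is nonincreasing on $(-\infty,\underline S_i]$. On $[\underline S_i,\infty)$ it is nondecreasing by (4). ∎

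For instance, take $n=2$, $\alpha_1=1$, $\mathfrak D_1=[0,\infty)$, $G_1(y)=|y-1|$ and $G_2(y)=\log(1+|y|)$. Then (14) holds and (13) fails. So (viii) is strictly weaker than (iv) and (ix) together.

*Costs charged on the closing stock.* In Theorem 3 the $G_i$ stay fixed while the demand distributions vary. Often one is given instead a cost $h_i$ on the stock at the end of period $i$, so that $G_i$ varies with the distribution. This case also has an exact answer.

Put $e_\theta(z)=(e^{\theta z}-1)/\theta$ for $\theta\ne0$, and $e_0(z)=z$. Call $h$ *$e_\theta$-convex* if $h=\varphi\circ e_\theta$ with $\varphi$ convex on the range of $e_\theta$. Equivalently, for $x<y<z$,
$$h(y)\le(1-\mu_\theta)h(x)+\mu_\theta h(z),\qquad\mu_\theta=\frac{e_\theta(y)-e_\theta(x)}{e_\theta(z)-e_\theta(x)}.\tag{15}$$

**THEOREM 4.** *Assume backlogging, and let $h_1,\dots,h_n$ be continuous and coercive. The following are equivalent.*

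(A) *There are real numbers $\theta_1\le\dots\le\theta_n$ such that each $h_i$ is $e_{\theta_i}$-convex.*

(B) *An $(s,S)$ policy is optimal for the costs $G_i(y)=w_iEh_i(y-D_i)$, for all $w_i>0$, all independent bounded nonnegative demands, and all $\alpha_i$ and $K_i$ satisfying (vi).*

*Proof.* Assume (A). Each translate of $e_\theta$ is an increasing affine function of $e_\theta$. Hence $e_\theta$-convexity is preserved by translations, nonnegative combinations and expectations. It is also preserved by $h\mapsto\hat h$, and it implies quasiconvexity.

For $\theta\le\theta'$ the function $e_{\theta'}$ is $e_\theta$-convex. Therefore so is every nondecreasing $e_{\theta'}$-convex function. It follows that $G_i(y)+w\hat G_j(y-d)$ is $e_{\theta_i}$-convex for $i<j$ and $w\ge0$. The $G_i$ are continuous, coercive and quasiconvex, so Theorem 3 gives (B).

Assume (B). We may suppose that all $h_i\ge0$, and we take $\alpha_i=1$. As in Step 4 of Theorem 1, each $J_i$ computed without setup costs is quasiconvex. By Lemma 1(b) this remains true when some multipliers are zero.

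Let $Z$ have a smooth density with support in $[0,\varepsilon]$, and put $g_i(y)=Eh_i(y-Z)$. This function is smooth and coercive. Taking $D_i=Z$, with $w_i=1$ the only nonzero multiplier, shows that it is quasiconvex. We claim that
$$\frac{g_i''(x)}{g_i'(x)}\le\frac{g_j''(z)}{g_j'(z)}\qquad\text{if } i\le j\text{ and }g_i'(x)<0<g_j'(z).\tag{16}$$
Put $w=-g_i'(x)/g_j'(z)$ and $\psi(u)=g_i(x+u)+wg_j(z+u)$. Then $\psi'(0)=0$, and (16) says that $\psi''(0)\ge0$. It is therefore enough to show that $\psi$ is quasiconvex near $0$. In the two constructions below, unspecified multipliers and demands are zero, and different periods use independent copies of $Z$.

If $i=j$, put $c=\max\{x,z\}$ and $w_i=1$. Let $D_i$ equal $Z+c-x$ or $Z+c-z$, with probabilities $1/(1+w)$ and $w/(1+w)$. Then $J_i(c+u)=\psi(u)/(1+w)$, so $\psi$ is quasiconvex.

If $i<j$, choose $d\ge0$ so large that $z+d-x\ge0$ and $x+1-d$ lies below a minimizer of $g_j$. Let $D_j=Z+d$. Let $D_i$ equal $Z+z+d-x$ with probability $1-\pi$, and $0$ with probability $\pi$. Take $w_i=1$ and $w_j=w/\pi$. For $|u|\le1$,
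$$J_i(z+d+u)=(1-\pi)g_i(x+u)+\pi h_i(z+d+u)+w\hat g_j(z+u)+\frac{w(1-\pi)}{\pi}\min g_j.$$
Discard the constant and let $\pi\downarrow0$. We find that $g_i(x+u)+w\hat g_j(z+u)$ is quasiconvex on $[-1,1]$. Since $g_j$ is quasiconvex and $g_j'(z)>0$, we have $\hat g_j=g_j$ near $z$. This proves (16).

Now put
$$\theta_j^\varepsilon=\sup\{g_i''(x)/g_i'(x):i\le j,\ g_i'(x)<0\}.$$
By coercivity and (16) these numbers are finite, and they are nondecreasing in $j$. The inequality $g_j''\ge\theta_j^\varepsilon g_j'$ holds by definition where $g_j'<0$, by (16) where $g_j'>0$, and by quasiconvexity where $g_j'=0$. So $g_j'(z)e^{-\theta_j^\varepsilon z}$ is nondecreasing, and $g_j$ satisfies (15) with $\theta=\theta_j^\varepsilon$.

Let $\varepsilon\downarrow0$ along a sequence on which each $\theta_j^\varepsilon$ tends to some $\theta_j\in[-\infty,\infty]$. Then $g_j\to h_j$ pointwise. The weight $\mu_\theta$ is continuous in $\theta$, with limit $0$ at $+\infty$ and limit $1$ at $-\infty$. If $\theta_j$ were infinite, (15) would make $h_j$ monotone, contrary to coercivity. So each $\theta_j$ is finite, and (A) follows. ∎

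A coercive $e_\theta$-convex function with $\theta\ne0$ grows at least exponentially in one direction, as a supporting line of $\varphi$ shows. Thus, for costs of polynomial growth, statement (B) of Theorem 4 is equivalent to convexity of every $h_i$.

*Markovian demand.* Suppose that a state $\omega_i$ from a finite set is observed at the start of period $i$, and that the conditional law of $(D_i,\omega_{i+1})$ given the past depends only on $i$ and $\omega_i$. Let the costs $G_i(\cdot,\omega)$ be continuous and coercive, and replace (vi) by
$$K_i(\omega)\ge\alpha_iE[K_{i+1}(\omega_{i+1})\mid\omega_i=\omega].$$
Let horizons depend on $(D_i,\omega_{i+1},U_i)$, so that (4) defines families $\mathcal L_i(\omega)$. If all their members are quasiconvex, then a state dependent $(s,S)$ policy is optimal.

To see this, replace $m(t)$ in Step 1 by $m(t,\omega')$, the supremum over $\hat{\mathcal L}_{i+1}(\omega')$, and use one dense sequence for each $\omega'$. In (5), in the definitions of $\bar s_i$ and $\bar S_i$, and in Steps 1–3, replace $K_{i+1}$ by its conditional expectation. The rest of the proof is unchanged. The case of convex costs and backlogging is due to Sethi and Cheng [10].
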